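# A Nearly Linear Lower Bound in the Number of Constraints for Quasi-convex Optimization under a Hölder Condition on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration bounds of Burachik, Hu and Yang for the interior quasi-subgradient method assume a Hölder condition of order $p$ on the whole Hilbert space, although the method visits only feasible points. We study the cost of assuming this condition only on the feasible set, when that set is a polyhedron with nonempty interior given by at most $m$ linear inequalities. Let $\rho,\gamma\in(0,1)$ and let $m$ be sufficiently large. In any Hilbert space of dimension at least $m$, we construct such a polyhedron on which no deterministic or randomized first-order method making $m^{1-\gamma}$ queries can guarantee to improve the trivial error bound by the factor $\rho^p$. This holds even if the optimal value is known and the minimum is weak sharp. Conversely, $O(m\log(4/\varepsilon)+\varepsilon^{-2})$ queries always suffice to improve that bound by the factor $\varepsilon^p$. At each fixed accuracy, the worst-case query complexity is therefore $m^{1-o(1)}$.

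**Keywords** Quasi-convex optimization · Interior subgradient method · Hölder condition · Oracle complexity · Linear programming decoding

**Mathematics Subject Classification (2020)** 90C26 · 90C60 · 65K05

## 1 Introduction

Quasi-convex objectives arise in fractional programming and in models of utility and production. They lead to the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

where $f$ is a continuous quasi-convex function on a real Hilbert space $\mathbb H$ and $X$ is closed and convex. We write $f^*$ for the optimal value and $X^*$ for the solution set, which we assume to be nonempty.

Quasi-subgradient methods solve (1) by moving along normals to the level sets of $f$. Their projected versions were analyzed by Kiwiel [9], Konnov [10], and Hu, Li and Yu [8]. Following the approach of Auslender and Teboulle [1] to convex problems, Burachik, Hu and Yang [4] replaced the projection by a step with a proximal distance, which keeps the iterates away from the boundary. Their model of a constraint set in infinite dimensions [4, Example 1] is a polyhedron

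$$X=\{x\in\mathbb H:\langle A_i,x\rangle\ge b_i,\ i=1,\dots,m\},\qquad \operatorname{int}X\ne\emptyset. \tag{2}$$

The estimates in [4] rest on the Hölder condition of order $p\in(0,1]$,

$$f(x)-f^*\le L\operatorname{dist}^p(x,X^*)\quad\text{for each }x\in\mathbb H. \tag{3}$$

If the initial point is within distance $R$ of $X^*$, its error is at most $LR^p$. For a suitable proximal distance, [4, Theorem 3] reduces this trivial bound to $L(\varepsilon R)^p$ in $O(\varepsilon^{-2})$ iterations, whatever the dimension and the number of constraints.

Condition (3) restricts $f$ at points that an interior method never visits. One would like to assume only that

$$f(x)-f^*\le L\operatorname{dist}^p(x,X^*)\quad\text{for each }x\in X. \tag{4}$$

For convex functions, such a localization of Lipschitz continuity costs nothing, since a Lipschitz constant on $X$ bounds the subgradients at interior points. The quasi-convex case is different. In the closest earlier work, De Bernardi and Veselý [5, Theorem 5.3] showed that on every convex body in a normed space of dimension at least two, some Lipschitz quasi-convex function has no Lipschitz quasi-convex extension to the whole space. This excludes a reduction by extension, but says nothing about the cost of minimization. The classical lower bound of order $\varepsilon^{-2}$ [14], and its recent counterpart for methods using normal directions [15], come from functions satisfying (3), so they cannot distinguish (3) from (4). We know of no published lower bound under (4) that grows with $m$ at fixed accuracy.

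We prove two results. First, under (4) there are polyhedra (2) on which every method needs $m^{1-o(1)}$ queries to improve the trivial bound by any fixed factor (Theorem 1). The method may be randomized, may know $f^*$, and may query infeasible points. Second, $O(m\log(4/\varepsilon)+\varepsilon^{-2})$ feasible queries suffice on every polyhedron (2) (Theorem 2). In an infinite-dimensional space and for $\varepsilon$ bounded away from $1$, the worst-case deterministic complexity thus lies between constant multiples of $m^{1-o(1)}+\varepsilon^{-2}$ and $m\log m+\varepsilon^{-2}$.

The lower bound needs a polytope with vertices labelled by words of length $K$, such that closeness to a vertex forces each letter of its label to appear in the value of a corresponding affine function. The convex hull of a good error-correcting code has this property, but may have very many facets. Our main task is to obtain the property with $K^{1+o(1)}$ inequalities.

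For this we use a local relaxation of the kind employed in linear programming decoding by Feldman, Wainwright and Karger [6]. The underlying code combines two known devices. One is the sum-check protocol of Lund, Fortnow, Karloff and Nisan [13], applied to the low-degree extension of Babai, Fortnow, Levin and Szegedy [2]. The other is the recovery of a polynomial from its derivatives along a line, used by Woodruff and Yekhanin [17] and by Kopparty, Saraf and Yekhanin [11]. We arrange these so that the relaxation has nearly linear size and loses only a factor arbitrarily close to one.

Section 2 fixes the oracle model and recalls two inequalities. Section 3 constructs the polytope. Section 4 proves the lower and upper bounds, and Section 5 lists the remaining questions.

## 2 Notations and preliminary results

We write $\mathbb B(x,r)$ for the closed ball with centre $x$ and radius $r$, and $a_+:=\max\{a,0\}$. The quasi-subdifferential of $f$ at $x$ is the cone

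$$\partial^{\mathrm Q}f(x):=\{g\in\mathbb H:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

It contains a unit vector if $f$ is continuous and quasi-convex [4, Proposition 2]. By rescaling, we take $L=R=1$ throughout.

**Definition 1** For $x_0\in X$ and $p\in(0,1]$, the class $\mathcal F_p(X,x_0)$ consists of the continuous quasi-convex functions $f:\mathbb H\to\mathbb R$ such that $X^*\ne\emptyset$, $\operatorname{dist}(x_0,X^*)\le1$, and (4) holds with $L=1$.

**Definition 2** A *method with $N$ queries* knows $X$, $x_0$ and $p$. It chooses points $x_1,\dots,x_N\in\mathbb H$ and then an output $x_{N+1}\in X$, each as an arbitrary function of the earlier answers. The answer at $x_j$ consists of the germ of $f$ at $x_j$ and the cone $\partial^{\mathrm Q}f(x_j)$. A *randomized method* may also use a random seed independent of $f$.

This generous oracle strengthens the lower bound. The upper bound will use only $f(x_j)$ and one arbitrary unit vector of $\partial^{\mathrm Q}f(x_j)$. It relies on the next two facts.

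**Lemma 1 (Grünbaum's inequality for log-concave densities; see [12])** *For a probability measure with a log-concave density on a Euclidean space, each closed half-space containing the barycentre has measure at least $\exp(-1)$.*

**Lemma 2** *Let $\Gamma$ be the centred Gaussian measure with covariance $s^2I$ on a Euclidean space, and let $\Sigma$ be the intersection of slabs $\Sigma_1,\dots,\Sigma_N$ symmetric about the origin. Then, for each vector $w$,*

$$\Gamma(w+\Sigma)\ge\exp\Big(-\frac{\|w\|^2}{2s^2}\Big)\prod_{j=1}^N\Gamma(\Sigma_j).$$

*Proof* By symmetry, $\Gamma(w+\Sigma)=\exp(-\|w\|^2/(2s^2))\int_\Sigma\cosh(\langle w,y\rangle/s^2)\,d\Gamma(y)$. The integral is at least $\Gamma(\Sigma)$, and $\Gamma(\Sigma)\ge\prod_j\Gamma(\Sigma_j)$ is Šidák's inequality [16]. ∎

We also need some algebraic notation. The symbol $\mathbb F$ denotes a finite field with $Q$ elements, and $W^*$ is the dual of an $\mathbb F$-vector space $W$. For a finite set $A$, the standard basis of $\mathbb F^A$ is $(u_a)_{a\in A}$.

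Given $H\subseteq\mathbb F$ and an integer $t\geq 1$, let $\chi_a$, $a\in H^t$, be the Lagrange polynomials in $t$ variables. Thus $\chi_a$ has degree at most $|H|-1$ in each variable, equals $1$ at $a$, and vanishes on the rest of $H^t$. Put

$$\omega_{H,t}(r):=\sum_{a\in H^t}\chi_a(r)\,u_a. \tag{5}$$

This is a polynomial with coefficients in $\mathbb F^{H^t}$, and $\omega_{H,t}(a)=u_a$ for $a\in H^t$.

## 3 Construction of the feasible set

A point of our polytope will assign a probability distribution on $W^*$ to each member $W$ of a family of small subspaces. The following definition describes how such a point can disagree with one global linear functional.

**Definition 3** Let $\mathcal V$ be a family of subspaces of a finite-dimensional $\mathbb F$-vector space $U$. Its *size* is $\sum_{W\in\mathcal V}|W|$. A function $e:U\to[0,1]$ is *$\mathcal V$-admissible* if, for each $W\in\mathcal V$, there is a random element $\xi_W$ of $W^*$ such that

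$$e(\phi)=\mathbb P(\xi_W(\phi)\ne0)\quad\text{for each }\phi\in W.$$

A $\mathcal V$-admissible function is admissible for every subfamily of $\mathcal V$.

**Lemma 3** (i) *Let $e$ be $\mathcal V$-admissible, let $\phi\in W\in\mathcal V$, and let $\zeta$ be a random vector in $W$. Suppose that $\mathbb P(\xi(\zeta)\ne0)\ge\beta$ for each $\xi\in W^*$ with $\xi(\phi)\ne0$. Then $\beta e(\phi)\le\mathbb E\,e(\zeta)$.*

(ii) *Let $T:U\to U'$ be linear and $T\mathcal V:=\{T(W):W\in\mathcal V\}$. The size of $T\mathcal V$ is at most that of $\mathcal V$. If $e$ is $T\mathcal V$-admissible, then $e\circ T$ is $\mathcal V$-admissible.*

*Proof* (i) Take $\xi_W$ independent of $\zeta$. Then $\mathbb E\,e(\zeta)=\mathbb P(\xi_W(\zeta)\ne0)\ge\beta\,\mathbb P(\xi_W(\phi)\ne0)$.

(ii) We have $|T(W)|\le|W|$, and $\xi_{T(W)}\circ T$ is the required random functional on $W$. ∎

**Definition 4** A *$(k,n,S,\beta)$-system* over $\mathbb F$ consists of vectors $\psi_1,\dots,\psi_n\in\mathbb F^k$, with repetitions allowed, and a family $\mathcal V$ of subspaces of $\mathbb F^k$ of size at most $S$, such that each $\mathcal V$-admissible $e$ satisfies

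$$\beta\,e(u_i)\le\frac1n\sum_{j=1}^ne(\psi_j)\quad\text{for }i=1,\dots,k. \tag{6}$$

We seek systems with $\beta$ close to $1$ and $S$ nearly linear in $k$. The first step expresses the sum-check protocol [13, 2] in terms of admissible functions.

**Lemma 4** *Let $s\ge3$, $Q\ge s^3$, $H\subseteq\mathbb F$ with $|H|=s$, and $\omega:=\omega_{H,s}$. For each $\phi\in\mathbb F^{H^s}$ there is a family $\mathcal V_\phi$ of size at most $Q^{3s}$ such that each $\mathcal V_\phi$-admissible $e$ satisfies*

$$\Big(1-\frac2s\Big)e(\phi)\le Q^{-s}\sum_{r\in\mathbb F^s}e(\omega(r)).$$

*Proof* Write $\phi=\sum_ac_au_a$ and set $c(r):=\sum_ac_a\chi_a(r)$. For $0\le j\le s$ and $r\in\mathbb F^j$, define

$$\phi_j(r):=\sum_{a\in H^{s-j}}c(r,a)\,\omega(r,a).$$

Then $\phi_0=\phi$ and $\phi_s(r)=c(r)\omega(r)$. Moreover,

$$\phi_{j-1}(r)=\sum_{\tau\in H}\phi_j(r,\tau)\quad\text{for }1\le j\le s,\ r\in\mathbb F^{j-1}. \tag{7}$$

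For such $j$ and $r$, the vector-valued polynomial $\tau\mapsto\phi_j(r,\tau)$ has degree at most $2s-2$. Let $W_r$ be the span of its coefficients. This space has dimension at most $2s-1$, and it contains $\phi_{j-1}(r)$ by (7). Let $\mathcal V_\phi$ consist of all the spaces $W_r$ and the spaces $\mathbb F\omega(r)$, $r\in\mathbb F^s$. Its size is at most $Q^sQ^{2s-1}+Q^{s+1}\le Q^{3s}$.

Suppose that $\xi\in W_r^*$ and $\xi(\phi_{j-1}(r))\ne0$. By (7), the polynomial $\tau\mapsto\xi(\phi_j(r,\tau))$ is nonzero, so it has fewer than $2s$ roots. Lemma 3(i) gives

$$\Big(1-\frac{2s}Q\Big)e(\phi_{j-1}(r))\le\frac1Q\sum_{\tau\in\mathbb F}e(\phi_j(r,\tau)).$$

Applied to $\mathbb F\omega(r)$, the same lemma gives $e(\phi_s(r))\le e(\omega(r))$. Chain these inequalities and use $(1-2s/Q)^s\ge1-2s^2/Q\ge1-2/s$. ∎

The list $(\omega(r))_r$ in Lemma 4 does not depend on $\phi$, but it is much longer than the dimension $s^s$. To get a nearly linear list, we apply the lemma only inside small spaces spanned by Taylor coefficients, as suggested by [17, 11].

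**Lemma 5** *Let $D\ge2$ be an integer, and let $d\ge4$ and $q\ge(6d)^{24D}$ be powers of $2$. For each sufficiently large $t$, with $k:=q^t$, there is a $(k,n,k^3,1-2/d)$-system such that $k\le n\le k^{1+1/D}$. The order $Q$ of its field satisfies $Q\to\infty$ and $Q=O(t^4)$ as $t\to\infty$.*

*Proof* **Step 1: parameters.** Put $h:=(6d)^t\le k^{1/(24D)}$. Let $s$ be the least integer with $s^s\ge h$, and let $Q$ be the least power of $q$ with $Q\ge s^3$. For large $t$ we have $s\ge q$, hence $Q\le s^4$ and $s^s\le(s-1)^{2(s-1)}\le h^2$. It follows that $s=O(t)$, $Q=O(t^4)$, $Q\to\infty$, and

$$Q^{3s}\le h^{24}\le k^{1/D}. \tag{8}$$

The field $\mathbb F$ of order $Q$ contains the field $\mathbb F_q$ of order $q$. Fix $H$ and $\omega$ as in Lemma 4.

**Step 2: the list.** Index the coordinates of $U:=\mathbb F^k$ by $\mathbb F_q^t$, and let $\Omega:=\omega_{\mathbb F_q,t}$ be given by (5). Its total degree is less than $qt$. For $y\in\mathbb F_q^t$, expand $\Omega(y+z)=\sum_\alpha\Omega_\alpha(y)z^\alpha$ as a formal polynomial in $z$, and put

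$$J_y:=\operatorname{span}\{\Omega_\alpha(y):|\alpha|\le dt\}\subseteq U.$$

Then $\dim J_y\le\binom{(d+1)t}{t}\le(3(d+1))^t\le h\le s^s$. We can therefore fix a linear surjection $T_y:\mathbb F^{H^s}\to J_y$. Our list consists of the vectors $T_y\omega(r)$ with $y\in\mathbb F_q^t$ and $r\in\mathbb F^s$. By (8), its length $n=kQ^s$ lies between $k$ and $k^{1+1/D}$.

**Step 3: interpolation along lines.** Let $x,v\in\mathbb F_q^t$, and let $I\subseteq\mathbb F_q\setminus\{0\}$ have $q/d$ elements. We claim that

$$u_x\in\sum_{\lambda\in I}J_{x+\lambda v}. \tag{9}$$

Indeed, let $\xi\in U^*$ vanish on the right-hand side. For each $\lambda\in I$, the polynomial

$$\xi(\Omega(x+\tau v))=\sum_\alpha\xi(\Omega_\alpha(x+\lambda v))\,v^\alpha(\tau-\lambda)^{|\alpha|}$$

in $\tau$ is divisible by $(\tau-\lambda)^{dt+1}$. Its degree is less than $qt<|I|(dt+1)$, so it is zero. Setting $\tau=0$ gives $\xi(u_x)=0$, which proves (9).

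**Step 4: the family.** Fix $(x,v)$. For *every* set $I$ as in Step 3, choose a decomposition $u_x=\sum_{\lambda\in I}\phi_{I,\lambda}$ with $\phi_{I,\lambda}\in J_{x+\lambda v}$. Define

$$Z_\lambda:=\operatorname{span}\{\phi_{I,\lambda}:I\ni\lambda\}\subseteq J_{x+\lambda v},\qquad W_{x,v}:=\sum_{\lambda\in\mathbb F_q\setminus\{0\}}Z_\lambda.$$

Then $u_x\in W_{x,v}$, $\dim Z_\lambda\le2^q$ and $\dim W_{x,v}\le q2^q$.

Put $W_{x,v}$ into $\mathcal V$. For each $\lambda\ne0$ and each $\zeta\in Z_\lambda$, choose $\phi$ with $T_{x+\lambda v}\phi=\zeta$, and put all members of $T_{x+\lambda v}\mathcal V_\phi$ into $\mathcal V$ as well. Do this for all $k^2$ pairs $(x,v)$. By Lemma 4 and (8), the size of $\mathcal V$ is at most

$$k^2\big(Q^{q2^q}+qQ^{2^q}k^{1/2}\big).$$

This is at most $k^3$ for large $t$, since $q$ is fixed, $Q=O(t^4)$ and $k=q^t$.

**Step 5: verification of (6).** Let $e$ be $\mathcal V$-admissible, and put $\bar e(y):=Q^{-s}\sum_re(T_y\omega(r))$. Fix $(x,v)$, and let $\xi\in W_{x,v}^*$ satisfy $\xi(u_x)\ne0$. Then $\xi$ vanishes on fewer than $q/d$ of the spaces $Z_\lambda$. Otherwise it would vanish on every term of one of the chosen decompositions of $u_x$.

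Choose $\lambda\in\mathbb F_q\setminus\{0\}$ uniformly, and then $\zeta\in Z_\lambda$ uniformly. Since $(q/d-1)/(q-1)\le1/d$, we have $\mathbb P(\xi(\zeta)\ne0)\ge(1-1/d)(1-1/Q)$. Lemmas 3(ii) and 4 give $(1-2/s)e(\zeta)\le\bar e(x+\lambda v)$ for each $\zeta\in Z_\lambda$. Hence, by Lemma 3(i),

$$\Big(1-\frac1d\Big)\Big(1-\frac1Q\Big)\Big(1-\frac2s\Big)e(u_x)\le\frac1{q-1}\sum_{\lambda\ne0}\bar e(x+\lambda v).$$

Now average over $v\in\mathbb F_q^t$. For each $\lambda\ne0$ the point $x+\lambda v$ is uniform, so the right-hand side becomes the mean of $e$ over the list. The factor on the left is at least $1-2/d$ for large $t$. ∎

The list is now nearly linear in $k$, while the size is cubic. A tensor power makes both nearly linear.

**Proposition 1** *Let $\beta,\gamma\in(0,1)$ and $Q_0>0$. For each sufficiently large $m$ there is a $(K,n,m,\beta)$-system over a field of order $Q$ such that*

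$$m^{1-\gamma}\le K\le m,\qquad Q_0\le Q\le K,$$

*and each $u_i$ and each $\psi_j$ lies in some member of $\mathcal V$.*

*Proof* Choose $D\ge2$ with $D/(D+4)>1-\gamma$. Then choose $d$ and $q$ as in Lemma 5 with $(1-2/d)^D\ge\beta$. Let $t$ be the largest integer with $q^{t(D+4)}\le m$, and put $k:=q^t$. Let $\psi'_1,\dots,\psi'_{n'}$ and $\mathcal V'$ form the system of Lemma 5.

We work in $(\mathbb F^k)^{\otimes D}$, which has dimension $K:=k^D$ and basis $u_{i_1}\otimes\dots\otimes u_{i_D}$. The new list consists of all tensors $\psi'_{j_1}\otimes\dots\otimes\psi'_{j_D}$, so its length is at most $k^{D+1}$. Let $\mathcal V$ contain $T\mathcal V'$ for every map

$$T\phi=\psi'_{j_1}\otimes\dots\otimes\psi'_{j_{l-1}}\otimes\phi\otimes u_{i_{l+1}}\otimes\dots\otimes u_{i_D},\qquad1\le l\le D.$$

There are at most $D(n')^{D-1}\le Dk^D$ such maps. If $e$ is $\mathcal V$-admissible, Lemma 3(ii) allows us to apply (6) to each $e\circ T$. Doing so for $l=1,\dots,D$ in turn replaces the basis factors by list factors, and yields (6) with constant $(1-2/d)^D$.

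Finally, add to $\mathcal V$ the span of each basis vector and of each list vector. For large $m$, the total size is at most $Dk^{D+3}+2k^{D+1}Q\le k^{D+4}\le m$. The maximality of $t$ gives $K\ge q^{-D}m^{D/(D+4)}\ge m^{1-\gamma}$ for large $m$. The bounds on $Q$ follow from Lemma 5. ∎

We now turn a system into a polytope.

**Proposition 2** *For a system as in Proposition 1, there are a Euclidean space $E$ of dimension at most $m$, a polytope $P\subseteq E$ defined by at most $m$ inequalities, a point $x_0\in\operatorname{int}P$, points $z_\sigma\in P$ $(\sigma\in\mathbb F^K)$, and affine functions $\ell_{i,c}:E\to\mathbb R$ $(1\le i\le K,\ c\in\mathbb F)$ with the following properties.*

(i) *$\operatorname{diam}P\le\sqrt2$, and $\|z_\sigma-x_0\|\le1$ for each $\sigma$.*

(ii) *For each $i$, $\sum_c\ell_{i,c}=1$ on $E$. Each $\ell_{i,c}$ is nonnegative on $P$.*

(iii) *$\ell_{i,\sigma_i}(x)\ge1-\beta^{-2}\|x-z_\sigma\|$ for all $x\in P$, $\sigma$ and $i$.*

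*Proof* Consider real vectors $x=(x_W(\xi))_{W\in\mathcal V,\,\xi\in W^*}$. They have at most $m$ coordinates, because $|W^*|=|W|$. Let $\mathcal L$ be the linear space of those vectors for which

$$x_\phi(c):=\sum_{\xi\in W^*:\ \xi(\phi)=c}x_W(\xi)$$

is the same for all $W\in\mathcal V$ containing $\phi$, for every $\phi\in\bigcup\mathcal V$ and $c\in\mathbb F$. Equip $\mathcal L$ with the inner product

$$\langle x,y\rangle:=\frac\beta n\sum_{j=1}^n\sum_{c\in\mathbb F}x_{\psi_j}(c)\,y_{\psi_j}(c)+\frac{1-\beta}{|\mathcal V|}\sum_{W\in\mathcal V}\sum_{\xi\in W^*}x_W(\xi)\,y_W(\xi). \tag{10}$$

Let $E\subseteq\mathcal L$ be the affine space on which $\sum_\xi x_W(\xi)=1$ for all $W$. Let $P$ be the set of its points with nonnegative coordinates, and put $\ell_{i,c}(x):=x_{u_i}(c)$. Property (ii) is immediate.

Identify $\sigma\in\mathbb F^K$ with the linear functional taking the value $\sigma_i$ at $u_i$. Define $z_\sigma\in P$ by letting $(z_\sigma)_W$ be the point mass at $\sigma|_W$. Let $x_0$ be the average of all $z_\sigma$. Each $(x_0)_W$ is the uniform distribution on $W^*$, so all coordinates of $x_0$ are positive. Taking $x_0$ as the origin makes $E$ a Euclidean space with $x_0\in\operatorname{int}P$.

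By (10), the squared distance between two points of $P$ is a convex combination of squared $\ell_2$-distances between probability vectors. Each of these is at most $2$. For the pair $x_0,z_\sigma$, each compares a uniform distribution with a point mass in its support, and is at most $1$. This proves (i).

For (iii), fix $x\in P$ and $\sigma$. Put $e(\phi):=1-x_\phi(\sigma(\phi))$ on $\bigcup\mathcal V$, and $e:=0$ elsewhere. This function is $\mathcal V$-admissible: take $\xi_W:=\xi-\sigma|_W$, where $\xi$ has distribution $x_W$. Since $\|z_\sigma\|=1$ in $\mathcal L$, the Cauchy–Schwarz inequality, (10) and (6) give

$$\|x-z_\sigma\|\ge\langle z_\sigma-x,z_\sigma\rangle\ge\frac\beta n\sum_{j=1}^ne(\psi_j)\ge\beta^2e(u_i)=\beta^2\big(1-\ell_{i,\sigma_i}(x)\big).\qquad∎$$

## 4 Complexity analysis

We first place hard objectives on the polytope of Section 3. We then show that no polyhedron (2) is much harder.

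### 4.1 Lower bound

**Theorem 1** *Let $\rho,\gamma\in(0,1)$. There is $m_0$ such that the following holds for each $m\ge m_0$, each $p\in(0,1]$ and each Hilbert space $\mathbb H$ of dimension at least $m$. There exist a polyhedron $X\subseteq\mathbb H$ defined by at most $m$ inequalities, a point $x_0\in\operatorname{int}X$, and a finite set $\mathcal G\subseteq\mathcal F_p(X,x_0)$ with these two properties.*

(i) *Each $f\in\mathcal G$ has $f^*=0$ and satisfies, for all $x,y\in X$,*

$$|f(x)-f(y)|\le\|x-y\|^p\qquad\text{and}\qquad f(x)\ge\big(\rho/\sqrt2\big)^p\operatorname{dist}^p(x,X^*).$$

(ii) *For each randomized method with $N\le m^{1-\gamma}$ queries, there is $f\in\mathcal G$ such that*

$$\mathbb P\Big(\min_{1\le j\le N+1}f(x_j)>\rho^p\Big)\ge1-\frac2{\sqrt m}.$$

*Proof* Choose $\beta\in(0,1)$ with $\beta^2>\rho$, and put $\theta:=(1-\rho/\beta^2)/3$. Apply Propositions 1 and 2 with $\gamma/2$ in place of $\gamma$ and with $Q_0:=4/\theta$.

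It suffices to treat $\mathbb H=E$ and $X=P$. In the general case, embed $E$ isometrically in $\mathbb H$, take $X=P+E^\perp$, and compose the functions below with the orthogonal projection onto $E$. This preserves (i), and a query gives the same information as its projection.

(i) Fix a set $\Theta\subseteq[\theta,2\theta]$ with $K^3$ elements. For $\sigma\in\mathbb F^K$ and $(\theta_1,\dots,\theta_K)\in\Theta^K$, define

$$F(x):=\max\Big\{\max_i\big(\theta_i-\ell_{i,\sigma_i}(x)\big),\ \max_{i,c}\big(-Q^{-1}-\ell_{i,c}(x)\big)\Big\}.$$

We call the affine functions in the first group *private pieces* and those in the second group *public pieces*. Let $\Lambda>0$ be a common Lipschitz constant of all $\ell_{i,c}$, and put

$$G(x):=\|x-z_\sigma\|+2\Lambda Q\operatorname{dist}(x,P),\qquad\varphi:=\min\{G,\rho\}+\Lambda^{-1}F_+,\qquad f:=\varphi^p.$$

Let $\mathcal G$ be the set of all these functions $f$. We first show that

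$$G(x)\le\rho\quad\Longrightarrow\quad F(x)<0. \tag{11}$$

If $G(x)\le\rho$, the projection $x'$ of $x$ onto $P$ satisfies $\|x'-z_\sigma\|\le\rho$ and $\|x-x'\|\le1/(2\Lambda Q)$. Proposition 2(iii) gives $\ell_{i,\sigma_i}(x')\ge3\theta$ for all $i$. Together with Proposition 2(ii), this yields $F(x')\le-\min\{\theta,1/Q\}=-1/Q$. Hence $F(x)\le-1/(2Q)$, proving (11).

By (11), the set $\{\varphi\le\tau\}$ equals $\{G\le\tau\}$ if $\tau<\rho$, and $\{F\le\Lambda(\tau-\rho)\}$ if $\tau\ge\rho$. Thus $\varphi$ and $f$ are continuous and quasi-convex. They are nonnegative and vanish only at $z_\sigma$.

The open sets $\{F<0\}$ and $\{G>\rho\}$ cover $E$, again by (11). On their intersections with $P$, the function $\varphi$ equals $\min\{\|\cdot-z_\sigma\|,\rho\}$ and $\rho+\Lambda^{-1}F_+$, respectively. Both are $1$-Lipschitz. Since $P$ is convex, $\varphi$ is $1$-Lipschitz on $P$. By Proposition 2(i), we also have

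$$\varphi(x)\ge\min\{\|x-z_\sigma\|,\rho\}\ge(\rho/\sqrt2)\|x-z_\sigma\|\quad\text{for }x\in P.$$

Assertion (i) follows, because $|a^p-b^p|\le|a-b|^p$ for $a,b\ge0$. Since $\|x_0-z_\sigma\|\le1$, we get $\mathcal G\subseteq\mathcal F_p(P,x_0)$.

(ii) Choose all $\sigma_i$ and $\theta_i$ independently and uniformly. The use of random offsets to break ties follows Braun, Guzmán and Pokutta [3]. By averaging over the seed, it suffices to prove the probability estimate for a deterministic method and this random $f$. We treat the output as one more query.

We have $f(x)\le\rho^p$ exactly when $F(x)\le0$. If $F(x)>0$, then $f=(\rho+F/\Lambda)^p$ near $x$, and the strict level set of $f$ at $x$ is the nonempty set $\{F<F(x)\}$. In that case $\partial^{\mathrm Q}f(x)$ is the cone generated by the gradients of the pieces that are *active* at $x$, that is, attain the maximum. The whole answer is therefore determined by $x$ and the active pieces.

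For any family of pieces, define the *run* of the method as follows: answer each query from the active pieces by these formulas, and stop at the first query where their maximum is nonpositive. We must bound the probability that the run reaches such a query.

*A fixed point rarely succeeds.* Fix $x\in E$. If a public piece is positive at $x$, then $F(x)>0$. Otherwise, for each $i$, the numbers $\ell_{i,c}(x)+1/Q$ are nonnegative and sum to $2$. At most $2/\theta\le Q/2$ values of $c$ then satisfy $\ell_{i,c}(x)\ge\theta$. By independence of the $\sigma_i$,

$$\mathbb P(F(x)\le0)\le2^{-K}. \tag{12}$$

*Ties are rare.* Let $B_i$ be the event that the $i$th private piece is active at some query of the run, and that another piece is also active at the first such query. Condition on all random variables except $\theta_i$. Consider the run with the $i$th private piece deleted, and let $F_{-i}$ be the maximum of the remaining pieces. This run does not depend on $\theta_i$. It has the same query points as the original run, up to and including the first one at which the deleted piece is active.

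Thus $B_i$ forces $\theta_i=\ell_{i,\sigma_i}(x)+F_{-i}(x)$ at one of at most $N+1$ points $x$ that do not depend on $\theta_i$. For large $m$ we have $N+1\le K$, so

$$\mathbb P\Big(\bigcup_iB_i\Big)\le K\,\frac{N+1}{K^3}\le\frac1K. \tag{13}$$

*There are few possible queries.* Suppose that no $B_i$ occurs. At each answered query, at most one private piece is active for the first time. Record its triple $(i,\sigma_i,\theta_i)$, or a blank if there is none. All active pieces are among the public pieces and those recorded so far, so the records determine the answers and hence the queries.

Each record has at most $K^4Q+1\le K^6$ possible values. All query points therefore belong to a set of at most $K^{6(N+1)}$ points that does not depend on the random choices. By (12) and (13), the probability of reaching a point with $F\le0$ is at most

$$K^{-1}+K^{6(N+1)}2^{-K}.$$

Since $m^{1-\gamma/2}\le K\le m$ and $N\le m^{1-\gamma}$, this is at most $2/K\le2/\sqrt m$ for large $m$. ∎

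### 4.2 Upper bound

Let $X$ be given by (2) with $m\ge1$, and translate so that $x_0=0$. In this subsection, put

$$E:=\operatorname{span}\{A_1,\dots,A_m\},\qquad Y:=X\cap E\cap\mathbb B(0,1).$$

Then $X=(X\cap E)+E^\perp$, and $Y$ is a convex body in $E$. For $\varepsilon\in(0,1)$ and a finite-dimensional subspace $S\subseteq E^\perp$, let $\pi_S$ be the product of the uniform probability measure on $Y$ and the centred Gaussian measure on $S$ with covariance $(\varepsilon/4)^2I$.

The algorithm below is the classical centre-of-gravity method (see [14]) for this measure. Barycentres of log-concave priors were used in a similar way for linear classification by Gilad-Bachrach, Navot and Tishby [7].

**Algorithm 1** Set $C_0:=\mathbb H$. For $j=1,\dots,N$, let $S\subseteq E^\perp$ be a finite-dimensional subspace containing the $E^\perp$-components of $g_1,\dots,g_{j-1}$. Let $x_j$ be the barycentre of $\pi_S$ conditioned on $C_{j-1}$. Obtain a unit vector $g_j\in\partial^{\mathrm Q}f(x_j)$, and set

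$$C_j:=\{x\in C_{j-1}:\langle g_j,x-x_j\rangle\le0\}.$$

Output a query point with the least value of $f$.

Enlarging $S$ adds independent centred coordinates that do not affect membership in $C_{j-1}$, so $x_j$ does not depend on the choice of $S$. By Lemma 1, each conditioning event has positive measure. All query points lie in $Y+E^\perp\subseteq X$.

**Theorem 2** *Let $X$ be given by (2) with $m\geq1$, and let $f\in\mathcal F_p(X,x_0)$ and $\varepsilon\in(0,1)$. If*

$$N\ge3m\ln(4/\varepsilon)+20\varepsilon^{-2},$$

*then Algorithm 1 satisfies $\min_{j\le N}f(x_j)\le f^*+\varepsilon^p$.*

*Proof* The set $X^*$ is closed and convex, so it contains a point $x^*=y^*+w^*$ of norm at most $1$, with $y^*\in Y$ and $w^*\in E^\perp$. Let $g'_j$ be the $E^\perp$-component of $g_j$, and take $S:=\operatorname{span}\{w^*,g'_1,\dots,g'_N\}$. Applying Lemma 1 at each step gives

$$\pi_S(C_N)\le(1-\exp(-1))^N\le0.633^N. \tag{14}$$

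Suppose that $f(x_j)>f^*+\varepsilon^p$ for all $j\le N$. By (4) and the definition of $\partial^{\mathrm Q}f$,

$$\langle g_j,z-x_j\rangle\le0\quad\text{for all }z\in X\cap\mathbb B(x^*,\varepsilon)\text{ and }j\le N. \tag{15}$$

Define

$$Y':=y^*+\tfrac\varepsilon4(Y-y^*),\qquad\Sigma:=\{w\in S:|\langle g'_j,w\rangle|\le\tfrac\varepsilon2\|g'_j\|\text{ for all }j\le N\}.$$

Then $Y'\subseteq Y\cap\mathbb B(y^*,\varepsilon/2)$. Given $y\in Y'$, $w\in\Sigma$ and $j\le N$, let $z:=y+w^*+\frac\varepsilon2g'_j/\|g'_j\|$, where the last term is omitted if $g'_j=0$. This point lies in $X\cap\mathbb B(x^*,\varepsilon)$, so (15) gives

$$\langle g_j,y+w^*+w-x_j\rangle\le\langle g_j,z-x_j\rangle\le0.$$

Hence $Y'+w^*+\Sigma\subseteq C_N$. Each nontrivial slab defining $\Sigma$ has half-width equal to two standard deviations, and so has measure at least $0.95$. Since $\dim E\le m$, Lemma 2 yields

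$$\pi_S(C_N)\ge(\varepsilon/4)^m\exp(-8\varepsilon^{-2})\,0.95^N.$$

Compare this with (14) and use $\ln(0.95/0.633)>0.4$. We obtain $N\le2.5\,m\ln(4/\varepsilon)+20\varepsilon^{-2}$, contrary to the assumption on $N$. ∎

### 4.3 Worst-case complexity

Fix $p\in(0,1]$ and an infinite-dimensional $\mathbb H$. Let $\mathcal N(m,\varepsilon)$ be the least $N$ with the following property: for every polyhedron (2) with at most $m$ inequalities and every $x_0\in X$, some deterministic method with $N$ queries achieves $f(x_{N+1})-f^*\le\varepsilon^p$ for all $f\in\mathcal F_p(X,x_0)$.

**Corollary 1** *Let $\rho,\gamma\in(0,1)$. For all sufficiently large $m$ and all $\varepsilon\in(0,\rho]$,*

$$\max\{m^{1-\gamma},\ \varepsilon^{-2}-1\}\le\mathcal N(m,\varepsilon)\le3m\ln(4\sqrt m)+23\varepsilon^{-2}.$$

*For each fixed $\varepsilon\in(0,1)$, we have $m^{1-o(1)}\le\mathcal N(m,\varepsilon)=O(m)$ as $m\to\infty$.*

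*Proof* Theorem 1 gives the term $m^{1-\gamma}$.

The term $\varepsilon^{-2}-1$ is the classical bound [14], which we recall. Let $x_0=0$, let $X$ be a half-space containing the unit ball, and put $a:=(N+1)^{-1/2}$. For $0<\delta<a/(N+1)$, consider

$$f(x):=\Big(a+\max_{j\le N+1}\big(\langle v_j,x\rangle-j\delta\big)\Big)_+^p,$$

where the orthonormal vectors $v_j$ are chosen successively with $v_j\perp x_1,\dots,x_j$. The answer at $x_j$ depends only on $v_1,\dots,v_j$, so this choice is consistent. The function vanishes at the unit vector $-a\sum_jv_j$ and belongs to $\mathcal F_p(X,0)$. Also $f(x_{N+1})\ge(a-(N+1)\delta)^p$. As $\delta$ can be arbitrarily small, a successful method must have $a\le\varepsilon$.

The upper bounds follow from Theorem 2 and the inequality $m\ln(4/\varepsilon)\le m\ln(4\sqrt m)+\frac12\varepsilon^{-2}$. ∎

**Remark 1** (a) The complexity estimate of [4, Theorem 3(i)] fails if (3) is replaced by (4). To see this for an interior distance, take the regularized Kullback–Leibler distance of [4, Example 1], with regularization parameter $1$, on the polyhedron of Theorem 1. Multiplying all $A_i$ and $b_i$ by a small positive number scales down the entropic term and leaves $X$ unchanged. We may thus assume that the induced proximal distance from $X^*$ to $x_0$ is at most $1$ for every $f\in\mathcal G$. With relaxation parameters equal to $1$, the estimate would give an error of at most $(4/N)^{p/2}$. Theorem 1 gives an error above $\rho^p$ for $N\le m^{1-\gamma}$, for every choice of distance and stepsize rule.

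(b) Weak sharp minima do not help. For the distance $\frac12\|x-y\|^2$, Theorem 1(i) shows that the hard functions have the weak sharp minimum property of [4, Definition 7] with order $p/2$ and modulus $\rho^p$. Under (3) with $L=1$, the proof of [4, Theorem 6(i)] would contract the squared distance to $X^*$ by the factor $1-\rho^2/4$ at every iteration. Under (4), Theorem 1 shows that all feasible points among the first $m^{1-\gamma}$ queries can remain farther than $\rho$ from $X^*$.

(c) These statements are consistent with [4]. The functions in $\mathcal G$ do satisfy (3), but with a modulus much larger than their modulus on $X$.

## 5 Conclusion

The Hölder condition in the analysis of interior quasi-subgradient methods cannot be restricted to the feasible set without a nearly linear cost in the number of constraints. On the worst polyhedra with $m$ inequalities, any fixed improvement of the trivial error bound takes $m^{1-o(1)}$ queries, even with randomization, a known optimal value and a weak sharp minimum. On every such polyhedron with nonempty interior, $O(m\log(4/\varepsilon)+\varepsilon^{-2})$ queries give an improvement by the factor $\varepsilon^p$.

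The lower bound is asymptotic, and our proof gives a very large threshold $m_0$. We do not know whether $m^{1-o(1)}$ can be replaced by a constant multiple of $m$. Algorithm 1 uses exact barycentres, and it also remains open whether a method based on a proximal distance attains its query bound.

## References

1. A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.
2. L. Babai, L. Fortnow, L. A. Levin, and M. Szegedy. Checking computations in polylogarithmic time. In *Proceedings of the 23rd ACM Symposium on Theory of Computing*, 1991.
3. G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63(7):4709–4724, 2017.
4. R. S. Burachik, Y. Hu, and X. Yang. Interior quasi-subgradient method with non-Euclidean distances for constrained quasi-convex optimization problems in Hilbert spaces. *Journal of Global Optimization*, 83:249–271, 2022.
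5. C. A. De Bernardi and L. Veselý. Extending quasiconvex functions from uniformly convex sets. arXiv:2603.05206, 2026.
6. J. Feldman, M. J. Wainwright, and D. R. Karger. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51(3):954–972, 2005.
7. R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *Proceedings of the 17th Conference on Learning Theory*, 2004.
8. Y. Hu, J. Li, and C. K. W. Yu. Convergence rates of subgradient methods for quasi-convex optimization problems. *Computational Optimization and Applications*, 77(1):183–212, 2020.
9. K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90:1–25, 2001.
10. I. V. Konnov. On convergence properties of a subgradient method. *Optimization Methods and Software*, 18(1):53–62, 2003.
11. S. Kopparty, S. Saraf, and S. Yekhanin. High-rate codes with sublinear-time decoding. *Journal of the ACM*, 61(5), Article 28, 2014.
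12. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.
13. C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4):859–868, 1992.
14. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.
15. K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
16. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.
17. D. Woodruff and S. Yekhanin. A geometric approach to information-theoretic private information retrieval. *SIAM Journal on Computing*, 37(4):1046–1056, 2007.
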